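\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Regions of attraction attainable by initialized linear output feedback for left-invertible linear plants with input saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which compact sets of states of a continuous-time linear plant with saturating inputs can be stabilized by finite-dimensional, linear time-invariant output feedback. The plant is minimal and left invertible, which covers all minimal single-input plants. The controller has no anti-windup input. Its order and its initial state are design choices, and the same initial state is used for all plant states. A set can be stabilized if and only if it lies in a slice of the null controllable region of a controllable augmented plant, which has one additional real unstable mode for each violation of the parity interlacing property. Consequently, when there is no blocking zero at the origin, such controllers stabilize every compact subset of the plant's null controllable region if and only if the unsaturated plant can be stabilized by a stable controller. As an application, the supremum of the offsets from which linear position feedback can recover a linearized cart and pendulum is computed exactly.
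\end{abstract}

\section{Introduction}

A bounded actuator cannot stabilize an exponentially unstable linear plant from every initial state. Whatever the controller, the state has to start in the null controllable region, the set of states that some admissible input brings to the origin \cite{HuLin}. Much of the theory of saturated control therefore aims at making the region of attraction as large as possible, preferably with a linear control law that uses only the measured output \cite{Tarbouriech}.

Many works pursue this aim with linear matrix inequalities. For rational systems, estimates of the region of attraction were computed in \cite{Coutinho}, robust state feedback was designed in \cite{Azizi}, and dynamic controllers with anti-windup loops in \cite{Castro}. Controller dynamics have also been added for the purpose of enlarging such estimates \cite{Mironchenko}. The starting point of this paper is the work of Alves Lima, Madeira, Viana and Oliveira \cite{Lima}, who use dissipativity to design a linear static output feedback and then enlarge an ellipsoidal estimate of its region of attraction. These conditions are sufficient only. When the estimate is small, they do not tell whether the cause is the Lyapunov function, the order of the controller, or the use of a linear output feedback in the first place.

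Exact answers are known in special cases. If the plant has no pole in the open right half-plane, low-gain linear feedback stabilizes any compact set \cite{LinSaberi}. For planar plants with two unstable poles, a saturated linear state feedback stabilizes any compact subset of the null controllable region \cite{HuLinQiu}. With three real unstable poles, static linear gains no longer suffice \cite{HuLin02}, and designs aimed at large regions for exponentially unstable plants have used nonlinear compensators \cite{Teel}.

A separate line of work concerns plants without saturation. Youla, Bongiorno and Lu \cite{YBL} proved that a plant can be stabilized by a stable controller exactly when its real unstable poles and blocking zeros have the parity interlacing property. That unstable controller modes are harmful under saturation is familiar from the anti-windup literature \cite{Kothare}. To our knowledge, neither the exact cost of these modes nor the absence of any other obstruction has been established.

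In this paper, we settle both points for minimal, left-invertible linear plants. We consider linear time-invariant output feedback of arbitrary finite order, without anti-windup, whose initial state is chosen by the designer independently of the plant state. Theorem~\ref{thm:main} characterizes all compact sets that these controllers can stabilize. Each violation of parity interlacing imposes one scalar integral constraint on the output, and nothing else is lost. Theorem~\ref{thm:pip} deduces that, if the origin is not a blocking zero, every compact subset of the null controllable region can be stabilized if and only if parity interlacing holds. There is no restriction on the number of unstable poles, and the plant need not be minimum phase. The necessity statements also hold without left invertibility. The sufficiency statements use a nonzero controller initial state and come with no bound on the order or on the noise sensitivity. They do not cover the nonlinear and uncertain plants of \cite{Lima}.

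The construction borrows three ideas: shaping a nonlinearity by dither \cite{Zames}, sharing one nonlinear element in time \cite{Appeltant}, and approximating functions by max-min strings \cite{Hanin}. Two difficulties remain. The controller sees its own saturated output only through the plant, and the filter that performs the computation need not stabilize anything. They are resolved by Lemmas~\ref{lem:hold} and~\ref{lem:extend}, respectively.

Section~\ref{sec:pb} states the problem and Section~\ref{sec:pre} collects the tools. The theorems are proved in Section~\ref{sec:main} and applied in Section~\ref{sec:ex}. Section~\ref{sec:con} lists the questions left open.

\textbf{Notation.} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the $L^1$ and $L^\infty$ norms on $[0,\infty)$. Causal convolution is denoted by $*$, and $\hat u$ is the Laplace transform of $u$. The function $\sat$ clips each component of a vector to $[-1,1]$, and $\sign$ also acts componentwise. The vectors $e_i$ form the standard basis.

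\section{Problem formulation}\label{sec:pb}

\subsection{System description}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=\sat(v),
\end{equation}
with $x\in\reals^n$, $n\ge1$, $u\in\reals^m$ and $y\in\reals^p$. Other symmetric saturation levels are absorbed in $B$. An input is \emph{admissible} if it is measurable with values in $[-1,1]^m$. Throughout, $(A,B)$ is controllable, $(C,A)$ is observable, and $G(s)=C(sI-A)^{-1}B$. The plant is \emph{left invertible} if the rational matrix $G$ has rank $m$. This always holds when $m=1$.

The controller is
\begin{equation}\label{eq:ctrl}
\dot\xi=A_c\xi+B_cy,\quad v=C_c\xi+D_cy,\quad \xi(0)=\xi_0,
\end{equation}
and has any finite order. Static output feedback is the case of order zero. Near the origin, the closed loop is linear with matrix
\begin{equation*}
A_{cl}=\begin{bmatrix}A+BD_cC&BC_c\\ B_cC&A_c\end{bmatrix}.
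\end{equation*}

\subsection{Parity interlacing}

A number $s$ is a \emph{blocking zero} if $G(s)$ is the zero matrix. There are finitely many, and by minimality none is an eigenvalue of $A$. List the real nonnegative blocking zeros in increasing order and append $+\infty$. An open interval between two consecutive members of this list is a \emph{gap}. A gap is \emph{odd} if it contains an odd number of eigenvalues of $A$, counted with algebraic multiplicity. The \emph{parity interlacing property} is the absence of odd gaps.

\subsection{Problem statement}

\begin{defin}
A nonempty compact set $\X\subset\reals^n$ is \emph{attainable} if there are a controller \eqref{eq:ctrl} and a vector $\xi_0$ such that $A_{cl}$ is Hurwitz and every solution of \eqref{eq:plant}--\eqref{eq:ctrl} starting in $\X\times\{\xi_0\}$ tends to the origin.
\end{defin}

\begin{problem}\label{prob}
Given $(A,B,C)$, determine all attainable sets.
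\end{problem}

\begin{remark}
The vector $\xi_0$ may not depend on $x(0)$, which is not measured. Its only effect is to add the fixed signal $C_ce^{A_ct}\xi_0$ to the command. A set that is not attainable cannot, in particular, be stabilized by a controller that starts at rest and makes $A_{cl}$ Hurwitz.
\end{remark}

\section{Theoretical preliminaries}\label{sec:pre}

\subsection{The null controllable region}

Let $\N=\N(A,B)$ be the set of states that an admissible input steers to the origin in finite time. We use the following facts, valid for any controllable pair \cite[Ch.~2]{HuLin}. The set $\N$ is open, convex and symmetric. Choose coordinates $x=(x_u,x_s)$ in which $A=\diag(A_u,A_s)$, where $A_u$ carries the eigenvalues with positive real part, and let $B_u$ be the corresponding block of $B$. Then $\N=\N_u\times\reals^{\dim x_s}$, where $\N_u$ is bounded and
\begin{equation}\label{eq:closure}
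\overline{\N_u}=\Big\{-\int_0^\infty e^{-A_ut}B_uu(t)\,dt:\ u\text{ admissible}\Big\}.
\end{equation}
The trajectory $x_u$ is bounded exactly when $x_u(0)$ equals the expression in \eqref{eq:closure} for the applied input. An admissible trajectory that tends to zero lies in $\N$, because $\N$ is a neighborhood of the origin.

Write $A_\Delta=e^{A\Delta}$ and $B_\Delta=\int_0^\Delta e^{At}B\,dt$.

\begin{lem}\label{lem:sampled}
Let $\X\subset\N$ be compact. There are $\Delta>0$ with $(A_\Delta,B_\Delta)$ controllable, a polytope $\mathcal P\supset\X$ with the origin in its interior, and Lipschitz maps $\kappa_1,\dots,\kappa_q:\reals^n\to[-1,1]^m$ such that the recursion $x_i=A_\Delta x_{i-1}+B_\Delta\kappa_i(x_{i-1})$ gives $x_q=0$ for all $x_0\in\mathcal P$.
\end{lem}

\begin{proof}
Choose $\Delta_0$ such that the sampled pair is controllable for all $0<\Delta\le\Delta_0$. The set $\X$ lies in the convex hull of finitely many points of $\N$. Since $\N$ is open, these points can be steered to zero by inputs of amplitude strictly less than one, in a common time that is a multiple of $\Delta_0$ and at least $n\Delta_0$. Average these inputs over a grid of step $\Delta=2^{-j}\Delta_0$. The terminal errors vanish as $j\to\infty$, and they can be removed by proportionally small inputs that are constant on the $\Delta_0$-grid. For large $j$ the corrected inputs are admissible.

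Hence $\X\subset\mathcal P:=\mathcal P_q$ for some $q\ge n$, where $\mathcal P_i$ is the polytope of states that the sampled system can steer to zero in $i$ admissible steps. Triangulate $\mathcal P_{q-i+1}$, choose at each vertex an admissible input leading to $\mathcal P_{q-i}$, and interpolate affinely. By convexity, this feedback maps $\mathcal P_{q-i+1}$ into $\mathcal P_{q-i}$. Its composition with the projection onto $\mathcal P_{q-i+1}$ is $\kappa_i$.
\end{proof}

\subsection{Stable stabilizing controllers}

The theorem of \cite{YBL}, see also \cite[Sec.~5.3]{Vidyasagar}, states that there is a controller with both $A_c$ and $A_{cl}$ Hurwitz if and only if there is no odd gap.

Let $\mathcal A$ be the convolution algebra of real impulse responses consisting of an atom at zero and an $L^1$ function on $[0,\infty)$. We use the same letter for matrices over $\mathcal A$, and identify its elements with their Laplace transforms. Fix $K_0$ with $A_0=A+BK_0$ Hurwitz and put
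\begin{equation*}
M=I+K_0(sI-A_0)^{-1}B,\qquad N=C(sI-A_0)^{-1}B,
\end{equation*}
so that $G=NM^{-1}$. If the controller has transfer matrix $H$, then
\begin{align}
\frac{\det(sI-A_{cl})}{\det(sI-A_c)}&=\det(sI-A)\det(I-HG)\label{eq:det}\\
&=\det(sI-A_0)\det(M-HN).\notag
\end{align}
Thus, when $A_c$ is Hurwitz, $A_{cl}$ is Hurwitz if and only if $M-HN$ is invertible over $\mathcal A$. The next lemma shows that this requirement places no restriction on any finite part of the impulse response. It uses the standard device of writing invertible elements as exponentials.

\begin{lem}\label{lem:extend}
Suppose that there is no odd gap. For every integrable $m\times p$ kernel $F$ and every $T>0$, there is an integrable kernel $H$ such that $H=F$ on $[0,T]$ and $M-HN$ is invertible over $\mathcal A$.
\end{lem}

\begin{proof}
Let $H_0$ be a stable stabilizing controller, and put $U=M-H_0N$, $N_0=NU^{-1}$ and $X=(F-H_0)N_0$. Since $N_0$ is stable, rational and strictly proper, $X$ is a bounded kernel. The $L^1(0,T)$ norm of $X^j$ is therefore at most $c^j/j!$ for some $c$, and
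\begin{equation*}
Z=\sum_{j\ge1}\frac{X^{j-1}}{j}\,(F-H_0)
\end{equation*}
converges on $[0,T]$. Extend $Z$ by zero after $T$, which gives an element of $\mathcal A$, and define
\begin{equation*}
H=H_0+\sum_{j\ge1}\frac{(-ZN_0)^{j-1}}{j!}\,Z\in\mathcal A .
\end{equation*}
Then $M-HN=\exp(-ZN_0)\,U$ is invertible. On $[0,T]$ we have $ZN_0=-\log(I-X)$. The power series $(1-e^{-Y})/Y$, evaluated at $Y=-\log(1-X)$, is the reciprocal of $-\log(1-X)/X$. By causality, $H-H_0=F-H_0$ on $[0,T]$. In particular, $H$ has no atom.
\end{proof}

\subsection{Monotone strings}

A \emph{string} of length $b$ is a function $x\mapsto r_b$ defined by
\begin{equation}\label{eq:string}
r_0=0,\qquad r_i=\phi_i(r_{i-1}+\alpha_i^\T x),\quad i=1,\dots,b,
\end{equation}
where $\alpha_i\in\reals^n$ and each $\phi_i:\reals\to\reals$ is nondecreasing and Lipschitz. The following result is due to Hanin and Sellke \cite{Hanin}. We include a short version of their argument.

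\begin{lem}\label{lem:string}
Every Lipschitz function $f:\reals^n\to\reals$ is, on each ball, a uniform limit of strings.
\end{lem}

\begin{proof}
Since $\min\{r,\alpha^\T x+\beta\}=\alpha^\T x+\min\{r-\alpha^\T x,\beta\}$, the minimum of a string and an affine function is a string. The same holds for the maximum. By scaling, assume that $f$ is $1$-Lipschitz. For $a\in\reals^n$ let
\begin{equation*}
\delta_a(x)=\varepsilon+(a-x)^\T a/(2\varepsilon).
\end{equation*}
If $|x|\le|a|$, then $|x-a|^2\le2(a-x)^\T a$, so $|x-a|\le\delta_a(x)$. In that case the interval with endpoints $f(a)\pm\delta_a(x)$ contains $f(x)$.

Take a finite set of points $a$ such that, for each $x$ in the ball, one of them satisfies $|a|\ge|x|$ and $\delta_a(x)\le2\varepsilon$. Starting from $r=0$, apply
\begin{equation*}
r\leftarrow\max\{f(a)-\delta_a,\ \min\{f(a)+\delta_a,\ r\}\}
\end{equation*}
in order of increasing $|a|$. At the step associated with $x$, the error $|r(x)-f(x)|$ becomes at most $4\varepsilon$. Each later step projects $r(x)$ onto an interval containing $f(x)$, so the error does not increase.
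\end{proof}

\subsection{Dither}

A \emph{schedule} is a family of maps $\sigma_t:\reals^m\to\reals^m$, piecewise constant in $t$ with finitely many switches, each of which acts componentwise by nondecreasing Lipschitz functions. It is \emph{bounded} if all its values lie in $[-1,1]^m$. A kernel $F$ and a schedule $\sigma$ define the auxiliary loop
\begin{equation}\label{eq:aux}
\dot x=Ax+Bu,\quad y=Cx,\quad u(t)=\sigma_t\big((F*y)(t)\big),
\end{equation}
which we call the loop $(F,\sigma)$. The smoothed schedule $\sigma^\flat$ is defined in each component by $\sigma_t^\flat(a)=\frac12\int_{-1}^1\sigma_t(a+a')\,da'$. As in \cite{Zames}, it can be imitated by adding a fast signal before the saturation.

\begin{lem}\label{lem:dither}
Let $H$ be integrable, $\sigma$ a bounded schedule on $[0,T']$, $\X$ compact and $\varepsilon>0$. There are finite sums
\begin{equation}\label{eq:expsum}
H'(t)=\sum_{j\ge1}H_je^{-jt},\qquad r(t)=\sum_{j\ge1}r_je^{-jt}
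\end{equation}
with $\|H'-H\|_1\le\varepsilon$ and $|r(t)|\le\varepsilon$ for $t\ge T'$, such that the following holds. For each initial state in $\X$, the solution $x$ of \eqref{eq:plant} with $v=H'*y+r$ and the solution $\bar x$ of the loop $(H,\sigma^\flat)$ satisfy $|x-\bar x|\le\varepsilon$ on $[0,T']$.
\end{lem}

\begin{proof}
As the initial state ranges over $\X$, the signals $\bar v=H*C\bar x$ are uniformly bounded and equicontinuous on $[0,T']$. Fix a component and an interval on which the schedule is constant. Since $(1+\sigma_t)/2$ is a distribution function on the extended line, $\sigma_t(a)=\int\sign(a+a')\,d\mu(a')$ for a probability measure $\mu$ on $[-\infty,\infty]$. Hence $\sigma_t^\flat(a)=\int\sat(a+a')\,d\mu(a')$. On the range of the signals $\bar v$, this is unchanged if the mass outside a large interval is moved to its endpoints. The quantile function of the resulting measure, extended periodically, is a bounded $1$-periodic function $\varrho$ with $\sigma_t^\flat(a)=\int_0^1\sat(a+\varrho(t'))\,dt'$ on that range.

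Put $r(t)=\varrho(\omega t)$ in each component and interval. By equicontinuity,
\begin{equation*}
E(t)=\int_0^te^{A(t-t')}B\big[\sat(\bar v+r)-\sigma^\flat_{t'}(\bar v)\big](t')\,dt'
\end{equation*}
tends to zero as $\omega\to\infty$, uniformly on $[0,T']$ and over $\X$. Fix a large $\omega$. The function $E$ remains small under small $L^1(0,T')$ changes of $r$. We may thus replace $r$ by a continuous function vanishing after $T'$, and then by a uniformly close sum \eqref{eq:expsum}. Indeed, by the Weierstrass theorem in the variable $e^{-t}$, such sums are dense in $C_0[0,\infty)$ and in $L^1$. Finally, if $\|H'-H\|_1\le1$, then
\begin{equation*}
|x-\bar x|(t)\le|E(t)|+c\int_0^t\Big(\|H'-H\|_1+\sup_{[0,t']}|x-\bar x|\Big)dt'
\end{equation*}
with $c$ independent of $r$ and $H'$. Gronwall's inequality completes the proof.
\end{proof}

\section{Main results}\label{sec:main}

Let $\mathcal I_1,\dots,\mathcal I_k$ be the odd gaps, where $k\ge0$. Given $\lambda_i\in\mathcal I_i$ and $W\in\reals^{k\times p}$, append to the plant the filter $\dot z=\Lambda z+Wy$, with $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. The augmented pair is
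\begin{equation}\label{eq:aug}
A_a=\begin{bmatrix}A&0\\ WC&\Lambda\end{bmatrix},\qquad B_a=\begin{bmatrix}B\\0\end{bmatrix}.
\end{equation}
Problem~\ref{prob} has the following answer.

\begin{thm}\label{thm:main}
Let the plant \eqref{eq:plant} be minimal and left invertible. A nonempty compact set $\X$ is attainable if and only if there are $\lambda_i\in\mathcal I_i$, $W\in\reals^{k\times p}$ and $z_0\in\reals^k$ such that $(A_a,B_a)$ is controllable and
\begin{equation}\label{eq:cond}
\X\times\{z_0\}\subset\N(A_a,B_a).
\end{equation}
The controller can then be chosen with $D_c=0$ and with $\lambda_1,\dots,\lambda_k$ as its only eigenvalues outside the open left half-plane. The ``only if'' part holds without left invertibility.
\end{thm}

A search over controllers of all orders is thus reduced to a search over $k(p+2)$ numbers. Most of the work lies in the case $k=0$, which is stated next and proved in Section~\ref{sec:design}.

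\begin{thm}\label{thm:stable}
Let the plant \eqref{eq:plant} be minimal and left invertible, with no odd gap. Then every nonempty compact subset of $\N$ is attainable, by a controller with $A_c$ Hurwitz and $D_c=0$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\X$ is attainable. We begin with the classical sign count \cite{YBL,Vidyasagar}. At a blocking zero $s\ge0$, identity \eqref{eq:det} gives
\begin{equation*}
\det(sI-A)\det(sI-A_c)=\det(sI-A_{cl})>0 .
\end{equation*}
The equality holds first when $s$ is not an eigenvalue of $A_c$, and then in general by continuity in $A_c$. The polynomial on the left is also positive for large $s$, so it has an even number of roots in each gap. Therefore $A_c$ has an eigenvalue $\lambda_i$ in each $\mathcal I_i$. Let $q_i$ be a corresponding real left eigenvector and put $z_i=q_i^\T\xi$. Then $\dot z=\Lambda z+Wy$, where $W$ has rows $q_i^\T B_c$, and $z_0=z(0)$ does not depend on $x(0)$.

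The open-loop cascade with state $(x,\xi)$ and input $u$ is stabilizable, since $A_{cl}$ is Hurwitz. So is its quotient \eqref{eq:aug}, which therefore passes the Hautus test at each $\lambda_i>0$. A left eigenvector of $A_a$ for any other eigenvalue has zero $z$-component, so the test at that eigenvalue follows from controllability of $(A,B)$. Thus \eqref{eq:aug} is controllable. For $x(0)\in\X$, the closed-loop input is admissible and makes $(x,z)$ tend to zero. This proves \eqref{eq:cond}.

Conversely, regard \eqref{eq:aug} as a plant with output $(y,z)$. It is minimal and left invertible. Its transfer matrix has the blocks $G$ and $(sI-\Lambda)^{-1}WG$. Since no $\lambda_i$ is a blocking zero of $G$, the gaps are unchanged. Each odd gap has gained one eigenvalue, so none is odd any more. Apply Theorem~\ref{thm:stable} to $\X\times\{z_0\}$, and include $z$ among the controller states.
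\end{proof}

If $w_i^\T$ is the $i$th row of $W$, a trajectory with $(x,z)\to0$ satisfies
\begin{equation}\label{eq:moment}
\int_0^\infty e^{-\lambda_it}\,w_i^\T y(t)\,dt=-z_{0,i},\qquad i=1,\dots,k.
\end{equation}
These $k$ constraints are the whole cost of using a linear time-invariant controller. The next theorem shows that, unless the gap starts at the origin, such a constraint always excludes part of $\N$.

\begin{thm}\label{thm:pip}
Let the plant \eqref{eq:plant} be minimal and left invertible, and suppose that $s=0$ is not a blocking zero. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every nonempty compact subset of $\N$ is attainable.
\item[(b)] The plant has the parity interlacing property.
\item[(c)] The unsaturated plant is stabilized by some stable linear time-invariant controller.
\end{enumerate}
The implication (a)$\Rightarrow$(b) holds without left invertibility.
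\end{thm}

\begin{proof}
The equivalence of (b) and (c) is the theorem of \cite{YBL}, and (b)$\Rightarrow$(a) is Theorem~\ref{thm:stable}. Suppose that (a) holds and that $\mathcal I_1$ is an odd gap. By assumption, $\inf\mathcal I_1>0$.

Let $\X_j$ be symmetric compact sets increasing to $\N$, and apply the necessity part of Theorem~\ref{thm:main} to each of them. Controllability of \eqref{eq:aug} gives $C^\T w_1\ne0$. By \eqref{eq:moment}, there are $\lambda^{(j)}\in\mathcal I_1$ and a unit vector $c_j$ such that every $x_0\in\X_j$ has an admissible trajectory in $\N$ with
\begin{equation}\label{eq:zero}
\int_0^\infty e^{-\lambda^{(j)}t}\,c_j^\T x(t)\,dt=0 .
\end{equation}
Here the constant in \eqref{eq:moment} has been removed by taking half the difference of the trajectories from $x_0$ and $-x_0$. Pass to a subsequence with $c_j\to c$ and $\lambda^{(j)}\to\lambda\in(0,\infty]$.

Along admissible trajectories in $\overline{\N}$, the component $x_u$ is bounded, while $x_s$ and $\dot x$ grow at most polynomially, uniformly for bounded initial states. If $\lambda=\infty$, multiplying \eqref{eq:zero} by $\lambda^{(j)}$ and passing to the limit gives $c^\T x_0=0$ for all $x_0\in\N$, which is impossible. So $\lambda$ is finite. Weak-$*$ compactness of the admissible inputs and dominated convergence now show that every $x_0\in\N$, and then every $x_0\in\overline{\N}$, has an admissible trajectory with
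\begin{equation}\label{eq:limit}
x_u\text{ bounded},\qquad\int_0^\infty e^{-\lambda t}\,c^\T x(t)\,dt=0 .
\end{equation}
Write $c=(c_u,c_s)$. The integral equals $c_s^\T(\lambda I-A_s)^{-1}x_s(0)$ plus a uniformly bounded term. Since $x_s(0)$ is arbitrary, $c_s=0$ and $c_u\ne0$.

Take a vector $a$ that is not orthogonal to any nonzero column of $B_u$, and define
\begin{equation*}
x_a=\int_0^\infty e^{-A_ut}B_u\sign\big(B_u^\T e^{-A_u^\T t}a\big)\,dt\in\overline{\N_u}.
\end{equation*}
For each nonzero column of $B_u$, the corresponding argument of $\sign$ has only isolated zeros. Taking the inner product with $a$ in \eqref{eq:closure}, we see that $B_uu$ is determined almost everywhere by the requirement that the trajectory from $x_a$ be bounded. Call this unique bounded trajectory $x_u^*$. By concatenation, the only bounded admissible trajectory from $x_u^*(t)$ is the tail of $x_u^*$. Applying \eqref{eq:limit} at these states gives
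\begin{equation*}
\int_t^\infty e^{-\lambda t'}c_u^\T x_u^*(t')\,dt'=0\quad\text{for all }t\ge0 .
\end{equation*}
Differentiation at $t=0$ yields $c_u^\T x_a=0$. Now let $a\to c_u$. As $x_a$ is bounded, $a^\T x_a\to0$. On the other hand, $a^\T x_a$ tends to $\sum_i\int_0^\infty|c_u^\T e^{-A_ut}B_ue_i|\,dt$, which is positive by controllability. This is a contradiction.
\end{proof}

\begin{remark}
The derivation of \eqref{eq:moment} uses only the linearization of the plant and the linearity of the controller. The same constraints therefore bind the converging trajectories of a nonlinear plant such as those of \cite{Lima}, with frozen parameters, whenever its linearization is minimal and is stabilized by \eqref{eq:ctrl}.
\end{remark}

\subsection{A design procedure}\label{sec:design}

We now prove Theorem~\ref{thm:stable}. We first build a loop \eqref{eq:aux} that imitates a nonlinear sampled-data state feedback and reaches the origin exactly. Lemmas~\ref{lem:extend} and~\ref{lem:dither} then convert it into a controller \eqref{eq:ctrl}.

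The loop stores numbers in its own past inputs, which it reads back through the plant. The filters used for this purpose vanish at the plant zeros, and on a short time scale they nearly block constant signals. A constant input therefore cannot sustain itself. The next lemma shows that it can if it is interrupted by rare pulses of the opposite sign.

\begin{lem}\label{lem:hold}
Let $d\ge1$ and $h\ge2$ be integers. There are a real polynomial $\ell(\zeta)=\sum_l\ell_l\zeta^l$ divisible by $\zeta(1-\zeta)^d$ and an integer $i_0\ge1$ such that the sequence
\begin{equation*}
g_i=\begin{cases}0,&i<0,\\ -1,&i\ge0,\ h\mid i,\\ \min\{i/i_0,1\},&\text{otherwise},\end{cases}
\end{equation*}
satisfies $\sign(g_i)\sum_l\ell_lg_{i-l}\ge1/2$ for all $i\ge1$.
\end{lem}

\begin{proof}
Let $\beta(\zeta)=\zeta(1+\zeta+\dots+\zeta^{h-1})^d$. Its coefficients are nonnegative, and $\beta_l\ge1$ for $1\le l\le h$. Put $\ell(\zeta)=\sum_\omega\beta(\omega\zeta)$, where $\omega$ runs over the $h$th roots of unity other than $1$. Each term is divisible by $\zeta(1-\zeta)^d$. Moreover, $\ell_l=(h-1)\beta_l$ if $h\mid l$, and $\ell_l=-\beta_l$ otherwise.

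If $h\mid i$, every term $\ell_lg_{i-l}$ is nonpositive, and the term $l=h$ is at most $-1$. Suppose that $h\nmid i$. Write $g=\rho-\pi$, where $\rho_j=\min\{\max\{j,0\}/i_0,1\}$, and where $\pi_j=1+\rho_j$ at the nonnegative multiples of $h$ and $\pi_j=0$ elsewhere. Every term $-\ell_l\pi_{i-l}$ is nonnegative, and the term $l=i\bmod h$ is at least $1$. Since $\ell(1)=0$, we also have $|\sum_l\ell_l\rho_{i-l}|\le\sum_ll|\ell_l|/i_0$, which is at most $1/2$ for large $i_0$.
\end{proof}

\begin{lem}\label{lem:slot}
Let the plant be left invertible and let $\Delta,R,\varepsilon>0$. Let $\kappa_1,\dots,\kappa_q:\reals^n\to[-1,1]^m$ be Lipschitz, and let $\mathcal K\subset\reals^{m\times n}$ be compact. There is one smooth kernel $F$, supported in an interval $[0,\Delta')$ with $\Delta'<\Delta$, that has the following property. For each $\kappa$ among the $\kappa_i$ and the maps $x\mapsto Kx$, $K\in\mathcal K$, there is a schedule on $[0,\Delta)$, vanishing for $t<\Delta'$, for which the map $\Psi_\kappa:x(0)\mapsto x(\Delta)$ of \eqref{eq:aux} satisfies
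\begin{equation}\label{eq:slot}
|\Psi_\kappa(x)-A_\Delta x-B_\Delta\kappa(x)|\le\varepsilon\quad\text{for }|x|\le R .
\end{equation}
The schedules for the $\kappa_i$ are bounded. The schedule for $K\in\mathcal K$ consists of linear maps, and the matrix $\Psi_K$ is continuous in $K$.
\end{lem}

\begin{proof}
The construction depends on integers $h,Q$ and on numbers $\eta,\gamma>0$, which are chosen in Step~4. Put $\tau=\Delta/Q$, and call $[i\tau,(i+1)\tau)$ the $i$th \emph{cell}.

\emph{Step 1: the filter.}
By left invertibility, there are a real polynomial matrix $S$ and a monic real polynomial $\nu$ with $SG=\nu I$. After multiplying both by $s\det(sI-A)$, we may assume that $d=\deg\nu\ge1$ and that $S(s)C(sI-A)^{-1}$ is polynomial. Applying the latter, as a differential operator, to $\dot x-Ax=Bu$ gives
\begin{equation}\label{eq:io}
S(\tfrac{d}{dt})\,y=\nu(\tfrac{d}{dt})\,u
\end{equation}
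on $t>0$, in the sense of distributions. Let $s_1,\dots,s_d$ be the roots of $\nu$ and put $\nu_\tau(\zeta)=\prod_i(1-e^{s_i\tau}\zeta)$. The quotient $\nu_\tau(e^{-s\tau})/\nu(s)$ is the Laplace transform of a real function supported in $[0,d\tau]$, namely the convolution of the functions $e^{s_it}$ restricted to $[0,\tau]$.

Take $\ell$, $i_0$ and $g$ from Lemma~\ref{lem:hold}, and let $\ell^\tau=\nu_\tau\ell/(1-\zeta)^d$. Since $\ell^\tau\to\ell$ as $\tau\to0$ and $g$ is bounded, for small $\tau$ we have
\begin{equation}\label{eq:theta}
\theta_i:=\frac{g_i}{\sum_l\ell^\tau_lg_{i-l}}>0\quad\text{for all }i\ge1 .
\end{equation}
Let $J=1+\deg\ell$. Define the signed permutation $\Pi$ by $\Pi e_i=e_{i+1}$ for $i<m$ and $\Pi e_m=-e_1$, so that $\Pi^m=-I$. With $\nu_{\tau,d}$ the leading coefficient of $\nu_\tau$, put
\begin{equation*}
L(\zeta)=\ell^\tau(\zeta)I+\eta\,\frac{\zeta^{J-d}\nu_\tau(\zeta)}{\nu_{\tau,d}}\,\Pi=\sum_{l=1}^JL_l\zeta^l .
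\end{equation*}
Then $L$ is divisible by $\nu_\tau$, and $L_J=\eta\Pi$.

Choose $V\in\reals^{m\times p}$ with $(VC,A)$ observable. A generic $V$ will do, since each eigenspace of $A$ has dimension at most $m$ by controllability, and $C$ is injective on it by observability. Finally, let $\psi_\gamma$ be a smooth probability density supported in $[0,\gamma]$, with $\gamma<\tau$, and define
\begin{equation*}
\hat F(s)=\hat\psi_\gamma(s)\Big[\frac{L(e^{-s\tau})}{\nu(s)}S(s)+\eta^2e^{-sJ\tau}V\Big].
\end{equation*}
The kernel $F$ is smooth and supported in $[0,J\tau+\gamma]$. Put $\Delta'=2J\tau$. By \eqref{eq:io}, for $t\ge\Delta'$ we have $F*y=\psi_\gamma*\tilde v$, where
\begin{equation}\label{eq:ideal}
\tilde v(t)=\sum_{l=1}^JL_lu(t-l\tau)+\eta^2Vy(t-J\tau).
\end{equation}
In Steps 2 and 3 we study the \emph{ideal loop} $u=\sigma_t(\tilde v)$. It is an explicit recursion from cell to cell.

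\emph{Step 2: evaluating the feedback.}
If $\kappa=\kappa_i$, use Lemma~\ref{lem:string} to choose $\tilde\kappa$ close to $\kappa$ on $|x|\le2R$ such that each component of $-\tilde\kappa$ is a string. A final clipping step keeps its values in $[-1,1]^m$. If $\kappa$ is linear, take $\tilde\kappa=\kappa$, with all $\phi_i$ equal to the identity. By adding trivial steps, we give all these strings the same even length $b$. Put $\bar\jmath=bm(n+1)$, so that $\Pi^{\bar\jmath}=I$.

For $j=1,\dots,\bar\jmath$, call cell $(j+1)J$ the $j$th \emph{pulse}. On all other cells before the last pulse, set $\sigma_t=0$. On pulse $j<\bar\jmath$, set
\begin{equation*}
\sigma_t(v)=\eta\,\Pi^jf_j(\eta^{-2}\Pi^{-j}v),
\end{equation*}
and on the last pulse use the same formula without the leading factor $\eta$. The maps $f_j$ will act componentwise by nondecreasing Lipschitz functions and will not depend on $\eta$. Since $\Pi$ is a signed permutation, $\sigma_t$ is also componentwise nondecreasing.

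Fix a position $\vartheta\in[0,\tau)$ within the cells and put $x'=e^{A\vartheta}x(0)$. Write the input at this position of pulse $j<\bar\jmath$ as $\eta\Pi^jc_j$, and that of the last pulse as $c_{\bar\jmath}$. During a pulse, only the preceding pulse contributes to the sum in \eqref{eq:ideal}. Hence, with $c_0=0$,
\begin{equation*}
c_j=f_j\big(c_{j-1}+\Pi^{-j}Vy(jJ\tau+\vartheta)\big).
\end{equation*}
By induction, the input before the last pulse is $O(\eta)$. As $\eta\to0$, the $c_j$ therefore converge to the solution of
\begin{equation}\label{eq:rec}
c_j=f_j\big(c_{j-1}+\Pi^{-j}VCe^{AjJ\tau}x'\big).
\end{equation}

Fix one component of \eqref{eq:rec}, and let $a_j^\T$ be the corresponding row of $\Pi^{-j}VCe^{AjJ\tau}$. We claim that, for small $\tau$ and any block of $m(n+1)$ consecutive indices, every $\alpha\in\reals^n$ can be written as
\begin{equation}\label{eq:pos}
\alpha=\sum_{j\in\text{block}}\mu_ja_j,\qquad\mu_j>0,
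\end{equation}
with the $\mu_j$ continuous in $\alpha$. To see this, let $\Theta=e^{AmJ\tau}$, so that $a_{j+m}^\T=-a_j^\T\Theta$. By the Cayley--Hamilton theorem, the span of the rows in the block is $\Theta$-invariant. It is also $A$-invariant, since $A$ is a polynomial in $\Theta$ for small $\tau$. Up to sign and a factor $e^{At}$, each row of $VC$ occurs in the block. By observability, the $a_j$ span $\reals^n$. Next, $\det(sI+\Theta)$ has positive coefficients when $\Theta$ is near $I$, and it annihilates $-\Theta$. Applying this to each of the first $m$ rows of the block and adding gives a linear dependence among the $a_j$ with all coefficients positive. Now take a solution of the equality in \eqref{eq:pos} that is linear in $\alpha$, and add this dependence multiplied by a large constant times $1+|\alpha|$. This proves the claim.

Divide the pulses into $b$ consecutive blocks, and represent the vector $\alpha_i$ of \eqref{eq:string} on block $i$ by \eqref{eq:pos}. Put $\mu_{\bar\jmath+1}=1$. Define the chosen component of $f_j$ by
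\begin{equation*}
a\mapsto\phi(\mu_ja)/\mu_{j+1},
\end{equation*}
where $\phi=\phi_i$ if $j$ ends block $i$, and $\phi$ is the identity otherwise. In this component, \eqref{eq:rec} becomes
\begin{equation*}
\mu_{j+1}c_j=\phi\big(\mu_jc_{j-1}+\mu_ja_j^\T x'\big),
\end{equation*}
so $\mu_{j+1}c_j=r_i(x')$ at the end of block $i$. Thus the input on the last pulse tends to $-\tilde\kappa(x')=g_0\tilde\kappa(x')$.

\emph{Step 3: holding the value.}
On the $i$th cell after the last pulse, set $\sigma_t(v)=\theta_iv$, and continue until time $\Delta$. There,
\begin{equation*}
\tilde v(t)=\sum_l\ell^\tau_lu(t-l\tau)+O(\eta).
\end{equation*}
By \eqref{eq:theta} and induction on $i$, the input at position $\vartheta$ of this cell tends to $g_i\tilde\kappa(x')$ as $\eta\to0$.

When $\kappa=\kappa_i$, we replace every $\sigma_t$ by $\sat\circ\,\sigma_t$. This does not affect the limits, because the early pulses are $O(\eta)$ and $g_i\tilde\kappa(x')\in[-1,1]^m$. When $\kappa(x)=Kx$, the schedule is linear and depends continuously on $K$. All the limits are uniform in $\vartheta$, in $|x(0)|\le R$ and in $\kappa$.

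\emph{Step 4: choice of the parameters.}
The limiting input is bounded independently of $h$ and $Q$. It equals $\tilde\kappa(e^{A\vartheta}x(0))$ on all but a fraction at most
\begin{equation*}
\frac1h+\frac{(\bar\jmath+1)J+i_0+1}{Q}
\end{equation*}
of the cells, and $\bar\jmath$, $J$, $i_0$ do not depend on $Q$. Choose the maps $\tilde\kappa$ first, then $h$ large, then $Q$ large, and then $\eta$ small. The input of the ideal loop is then as close as desired to the constant $\kappa(x(0))$ in $L^1(0,\Delta)$.

It remains to restore $\psi_\gamma$. With the other parameters fixed, the ideal signals $\tilde v$ are uniformly bounded and uniformly Lipschitz on each cell. Hence $\psi_\gamma*\tilde v-\tilde v$ is $O(\gamma)$ in $L^1(\Delta',\Delta)$. Let $D_i$ be the $L^1(0,i\tau)$ distance between the inputs of \eqref{eq:aux} and of the ideal loop. All delays in \eqref{eq:ideal} are at least $\tau$, so $D_0=0$ and $D_{i+1}\le c(D_i+\gamma)$, with $c$ independent of $\gamma$. Thus $D_Q=O(\gamma)$, and \eqref{eq:slot} holds for small $\gamma$.
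\end{proof}

The schedules of Lemma~\ref{lem:slot} begin by vanishing for longer than the memory of $F$. When they are applied one after another, the evolution during each of them therefore depends only on the state at its start, and the maps $\Psi_\kappa$ compose.

\begin{lem}\label{lem:exact}
Let the plant be left invertible and let $\X\subset\N$ be compact. There are $T>0$, an integrable kernel $F$ and a bounded schedule $\sigma$ such that the loop $(F,\sigma^\flat)$ gives $x(T)=0$ for all $x(0)\in\X$.
\end{lem}

\begin{proof}
Take $\Delta$, $\mathcal P$ and $\kappa_i$ from Lemma~\ref{lem:sampled}. For an $n\times n$ matrix $Y$, let $\chi(Y)\in\reals^n$ collect the nonleading coefficients of its characteristic polynomial. Heymann's lemma \cite{Heymann} states that a controllable pair can be made controllable from a single input direction by state feedback. Together with single-input pole placement, it gives an affine map $a\mapsto K(a)$ with $\chi(A_\Delta+B_\Delta K(a))=a$ for all $a\in\reals^n$. Apply Lemma~\ref{lem:slot} with $\mathcal K=\{K(a):|a|\le1\}$, with $R$ large and then $\varepsilon$ small. This has two consequences.

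First, $\Psi_{\kappa_q}\circ\dots\circ\Psi_{\kappa_1}$ maps $\mathcal P$ into $\frac12\mathcal P$. For $0<\alpha\le1$, replacing $\sigma_t$ by the bounded schedule $\alpha\sigma_t(\cdot/\alpha)$ replaces $\Psi_\kappa$ by $\alpha\Psi_\kappa(\cdot/\alpha)$. Repeating the $q$ schedules with $\alpha=1,\frac12,\frac14,\dots$, we can therefore send $\mathcal P$ into any neighborhood of the origin without changing $F$.

Second, $a\mapsto a-\chi(\Psi_{K(a)})$ maps the closed unit ball continuously into itself. At a fixed point, given by Brouwer's theorem, $\Psi_{K(a)}$ is nilpotent. So $n$ repetitions of the corresponding linear schedule send every state exactly to zero. By linearity, there is $\rho>0$ such that $|u|\le1/2$ throughout this phase if it starts with $|x|\le\rho$.

Let $\sigma$ consist of a first phase that sends $\mathcal P$ into $|x|\le\rho/2$, followed by the linear phase composed with $\sat$. Replace $F$ by $\Gamma F$ and $\sigma_t$ by $\sigma_t(\cdot/\Gamma)$, with $\Gamma>0$. In terms of the original $F$ and $\sigma$, the smoothed loop is, in each component,
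\begin{equation*}
u=\frac12\int_{-1}^1\sigma_t\big(F*y+a'/\Gamma\big)\,da'.
\end{equation*}
This changes the schedule uniformly by $O(1/\Gamma)$, and does not change it where it vanishes identically. For large $\Gamma$, the first phase still ends with $|x|\le\rho$, by Gronwall's inequality. In the second phase each component of $\sigma_t$ has the form $\sat(\theta v)$ with $\theta\ge0$. Averaging leaves it unchanged for $|\theta v|\le1/2$ once $\Gamma\ge2\theta$. The final state is therefore zero.
\end{proof}

Reaching the origin exactly matters. The tail that Lemma~\ref{lem:extend} adds to $F$ may be very large and very long, and the plant must wait with zero input until its effect has died out.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $T$, $F$ and $\sigma$ from Lemma~\ref{lem:exact}, and then $H$ from Lemma~\ref{lem:extend}.

We first bound the unsaturated loop $u=H'*y+w$, for kernels $H'$ near $H$ in $L^1$. With $e=u-K_0x$, we have $u=Me+K_0e^{A_0t}x(0)$ and $y=Ne+Ce^{A_0t}x(0)$. Thus
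\begin{equation*}
(M-H'N)e=w+H'*\big(Ce^{A_0t}x(0)\big)-K_0e^{A_0t}x(0).
\end{equation*}
For $H'$ in a small neighborhood of $H$, the inverse of $M-H'N$ exists and is uniformly bounded in $\mathcal A$. Hence, with one constant $c$ for all such $H'$,
\begin{equation}\label{eq:lin}
\|u\|_\infty\le c\big(|x(0)|+\|w\|_\infty\big).
\end{equation}

Extend the schedule by $\sigma_t=0$ for $t\ge T$, and let $\bar x$ be a solution of the loop $(H,\sigma^\flat)$ starting in $\X$. Since $H=F$ on $[0,T]$, we have $\bar x(t)=0$ for all $t\ge T$. Since $H$ is integrable, $\bar v=H*C\bar x$ tends to zero uniformly over $\X$. Choose $T'>T$ such that $|\bar v(t)|\le1/(2c)$ for $t\ge T'$.

Apply Lemma~\ref{lem:dither} with this $T'$ and a small $\varepsilon$. The command $v=H'*y+r$ is the output of the finite-dimensional controller
\begin{equation}\label{eq:final}
\dot\xi_j=-j\xi_j+H_jy,\quad\xi_j(0)=r_j,\quad v=\sum_j\xi_j .
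\end{equation}
Its matrix $A_c$ is Hurwitz, and so is $A_{cl}$ by \eqref{eq:det}. For $x(0)\in\X$, the saturated closed loop satisfies $|x(T')|\le\varepsilon$. For $t\ge T'$, the part of the command due to $r$ and to the output before $T'$ is
\begin{equation*}
w(t)=\int_0^{T'}H'(t-t')y(t')\,dt'+r(t)=\bar v(t)+O(\varepsilon),
\end{equation*}
uniformly in $t$ and $x(0)$. By \eqref{eq:lin}, applied from time $T'$, the unsaturated continuation has $|u|\le\frac12+O(\varepsilon)$. For small $\varepsilon$ it never reaches the saturation level, so it is the actual solution. From $T'$ on, $(x,\xi)$ thus evolves under the Hurwitz matrix $A_{cl}$ and tends to zero.
\end{proof}

\begin{remark}
Lemma~\ref{lem:exact} does not use parity interlacing. For a left-invertible plant, the loss in Theorem~\ref{thm:pip} is therefore not caused by a lack of information in the output. A linear filter followed by a time-varying nonlinearity already steers any compact subset of $\N$ to the origin.
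\end{remark}

\section{Illustrative examples}\label{sec:ex}

\subsection{Example 1 - Cart and pendulum}

After scaling, the linearized inverted pendulum on a cart, with bounded force as input and cart position as output, has the transfer function
\begin{equation*}
G(s)=\frac{s^2-a^2}{s^2(s^2-b^2)},\qquad0<a<b .
\end{equation*}
The only gap, $(a,\infty)$, is odd. Let $x_L$ be the equilibrium with the pendulum upright and the cart displaced by $L$. It belongs to $\N$ for every $L$. Nevertheless, the segment $\X=\{x_L:|L|\le L_0\}$ is attainable if and only if
\begin{equation}\label{eq:cart}
L_0<L^*:=\max_{\lambda>a}\ G(\lambda)\big(1-2^{1-\lambda/b}\big),
\end{equation}
where the expression is extended continuously at $\lambda=b$.

To see this, apply Theorem~\ref{thm:main}. We may scale $W$ to $1$, and the augmented pair is then controllable for every $\lambda>a$. By symmetry and convexity, we may take $z_0=0$. The point $(x_L,0)$ lies in the closure of $\N(A_a,B_a)$ exactly when some admissible input satisfies $\hat u(b)=0$ and $\hat y(\lambda)=0$, where $\hat y=G\hat u+L/s$.

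Subject to $\hat u(b)=0$, the quantity $|(G\hat u)(\lambda)|$ is largest for the input that switches once, from $1$ to $-1$, at $t_*=(\ln2)/b$. Indeed, for $\lambda\ne b$ the function $e^{-\lambda t}-e^{(b-\lambda)t_*}e^{-bt}$ changes sign only at $t_*$. For $\lambda=b$ one uses $(t-t_*)e^{-bt}$ instead. This input has $\hat u(s)=(1-2^{1-s/b})/s$, which gives \eqref{eq:cart}. The inequality is strict because the region is open.

For $a=1$ and $b=2$, one finds $L^*\approx0.0654$, near $\lambda=1.87$. No controller \eqref{eq:ctrl} that stabilizes the linear loop, whatever its order, recovers the cart from a larger symmetric range of offsets.

\subsection{Example 2 - Three unstable poles and a moving zero}

Consider
\begin{equation*}
G(s)=\frac{s-\theta}{(s-1)(s-2)(s-3)},\qquad\theta\in\reals\setminus\{1,2,3\}.
\end{equation*}
These plants share the pair $(A,B)$, and hence the region $\N$. Every nonempty compact subset of $\N$ is attainable if and only if
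\begin{equation*}
\theta\in(-\infty,0]\cup(1,2)\cup(3,\infty).
\end{equation*}
For $\theta\ne0$ this is Theorem~\ref{thm:pip}. For $\theta=0$ the gap $(0,\infty)$ is odd, so this case shows that the assumption on the origin in Theorem~\ref{thm:pip} cannot be dropped.

To prove it, let $\omega=c^\T x$ be the output with transfer function $G(s)/s$, so that $y=\dot\omega$. The function $c^\T e^{-At}B=\frac12e^{-t}(1-e^{-t})^2$ is nonnegative and has integral $1/6$. By \eqref{eq:closure}, $|\omega|<1/6$ on $\N$, and $\N$ contains equilibria, under constant admissible inputs, with any value of $\omega$ in $(-1/6,1/6)$.

Given a compact $\X\subset\N$, choose $\max_\X|\omega|<\alpha<\beta<1/6$. In Theorem~\ref{thm:main}, take $W=1$, $z_0=0$ and $\lambda>0$ small. The variable $\tilde z=z-\omega$ obeys $\dot{\tilde z}=\lambda(\tilde z+\omega)$. Steering $x$ from $\X$ to the origin takes a bounded time and changes $\tilde z$ by $O(\lambda)$, so it ends with $|\tilde z|<\alpha$. By convexity and symmetry, it suffices to steer $(x,\tilde z)=(0,\alpha)$ to the origin. Move $x$ to the equilibrium with $\omega=-\beta$, which is possible because $-A$ is Hurwitz, wait there, and return. The two transfers change $\tilde z$ by $O(\lambda)$ while it is bounded, and during the wait $\tilde z$ decreases without bound. By continuity, some waiting time gives $\tilde z=0$ at the end.

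\section{Conclusion}\label{sec:con}

For minimal, left-invertible linear plants with saturating inputs, we characterized the compact sets that can be stabilized by linear time-invariant output feedback with a designer-chosen initial state. The only obstruction is the set of real unstable modes that violations of parity interlacing force on the controller. The result gives an exact benchmark for design methods that maximize estimates of the region of attraction.

Several questions remain open. We have not proved sufficiency when the controller must start at $\xi_0=0$, nor for plants that are not left invertible. The construction relies on exact finite-time steering, so it does not extend directly to uncertain rational plants. It would also be useful to know how the order and the noise sensitivity of the controller must grow as the limits in Theorem~\ref{thm:main} are approached.

\end{document}
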